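# ON THE STAR FOREST POLYTOPE FOR GENERAL GRAPHS: THE LINEAR PROGRAMMING THRESHOLD FOR EDGE DELETION IS 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph on $n$ nodes with non-negative edge weights, and let $SFP(G)$ be the convex hull of the incidence vectors of its star forests. Aider *et al.* [*RAIRO-Oper. Res.* **53** (2019) 1763–1773] described $SFP(G)$ for trees and cycles. We determine how closely a linear program of polynomial size can describe it for arbitrary graphs, when a star forest is measured by the weight of the edges that it leaves out. The best possible factor is exactly $5/4$. First, we give an extended formulation of size $n^{O(1)}$ with integrality gap at most $5/4$ for every graph and all non-negative weights. It yields a deterministic polynomial-time $5/4$-approximation algorithm for minimum weight edge deletion to a star forest. Then we show, without any complexity assumption, that on an explicit family of bipartite graphs every extended formulation with gap at most $5/4-\varepsilon$ has size $2^{n^{\Omega_\varepsilon(1)}}$. Finally, we prove that one additional semidefinite constraint brings the gap below $5/4$ by an absolute constant.

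**Mathematics Subject Classification.** 90C27, 90C57, 68W25.

**Keywords.** Polyhedral combinatorics, star forest, extended formulation, integrality gap, edge deletion.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes and weights $w\in\mathbb R_+^E$. An edge set $F\subseteq E$ is a *star forest* if every component of $(V,F)$ is a star or a single node. Equivalently, $F$ contains no path with three edges (a *3-path*) and no triangle (a *3-cycle*). The *Maximum Weight Spanning Star Forest Problem* (MWSFP) maximizes $w(F)$ over the star forests of $G$. The *Star Forest Deletion Problem* (SFDP) minimizes $w(E\setminus F)$, and we denote its optimum by $\mathrm{del}(G,w)$. The two problems have the same optimal solutions. Both are linear programs over the *star forest polytope* $SFP(G)$, the convex hull of the incidence vectors of the star forests.

Nguyen *et al.* [14] introduced the MWSFP. They solved it on trees and gave a $\frac12$-approximation algorithm for general graphs. Better ratios for the unweighted and node-weighted versions appear in [7]. The SFDP, also studied under the name Starforest Editing, is NP-hard on subcubic graphs [10] and APX-hard in general [9].

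The polyhedral study of $SFP(G)$ is due to Aider *et al.* [1]. They formulated the problem with the 3-path and 3-cycle inequalities. They also introduced the M-tree inequalities, which they related to the facility location relaxation of Baïou and Barahona [3], and described $SFP(G)$ for trees and for cycles. In their conclusion they suggested approaching general graphs by combining the description for trees with the spanning tree polytope.

We ask how far any polyhedral approach can go on general graphs. A *relaxation* is a polytope $Q\subseteq\mathbb R^E$ that contains $SFP(G)$. Its *size* is the least number of facets of a polytope having $Q$ as an affine image. We say that $Q$ has *gap at most* $\beta$ if

$$\mathrm{del}(G,w)\le\beta\,\min_{x\in Q}\sum_{e\in E}w_e(1-x_e)\qquad\text{for all }w\in\mathbb R_+^E .$$

Two elementary bounds follow from the ideas of [1]. Deleting the edges with $x_e\le 2/3$ shows that the 3-path, 3-cycle and trivial inequalities have gap at most $3$. Solving the problem exactly inside a maximum weight spanning forest is a $2$-approximation for the SFDP, since each of the two steps deletes weight at most $\mathrm{del}(G,w)$. We know of no better published ratio for the weighted SFDP.

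In this paper, we prove that the threshold for relaxations of polynomial size is $5/4$.

- Every graph has an explicit relaxation of size $n^{O(1)}$ with gap at most $5/4$, and the SFDP has a deterministic polynomial-time $5/4$-approximation algorithm (Theorem 3.4 and Corollary 3.5).
- For every $\varepsilon>0$ there are $\gamma>0$ and infinitely many bipartite graphs on which every relaxation with gap at most $5/4-\varepsilon$ has size at least $2^{n^\gamma}$ (Theorem 4.3).
- A semidefinite relaxation of polynomial size has gap at most $5/4-10^{-11}$ on every graph (Theorem 4.5).

The value $5/4$ is attained by one fixed level of a linear hierarchy, with no additional $\varepsilon$. This level is large, and we have not tried to minimize it. In terms of the MWSFP, the algorithm finds a star forest of weight at least $(5\,\mathrm{OPT}-w(E))/4$. We make no claim about the worst-case multiplicative ratio for that problem.

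Thresholds of this kind are known for Max-Cut and other constraint satisfaction problems [13], for vertex cover [5] and for cluster vertex deletion [2]. Our relaxation is of Sherali–Adams type [15]. We round it by conditional sampling along a rooted tree, a method used for sparsest cut by Chlamtáč *et al.* [8] and by Gupta *et al.* [12]. In particular, we take from [12] the use of conditional independence below a common ancestor. In those papers the tree comes from a decomposition of an input graph of bounded treewidth. Here the graph is arbitrary, and the main step is to draw a suitable forest of bounded height from the fractional solution itself. The height is controlled by shifting, in the manner of Baker [4]. The lower bound is a reduction from a theorem of Kothari *et al.* [13].

The rest of the text has four sections. Section 2 defines the relaxation and the sampling procedure. Section 3 proves the upper bound. Section 4 proves the lower bound and the semidefinite improvement. Section 5 lists open questions.

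We use the following notation. For a node $u$, $\Gamma(u)$ is the set of its neighbors and $\delta(u)$ is the set of its incident edges. For $F\subseteq E$, we write $x(F)=\sum_{e\in F}x_e$. The *height* of a rooted forest is the largest number of nodes on a path from a node to its root. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

## 2. An extended formulation and its basic properties

### 2.1. The relaxations $Q_r(G)$

A *state* of a node $u$ is an element of $\{*\}\cup\Gamma(u)$. State $*$ means that $u$ is a center, possibly without leaves. State $v$ means that $u$ is a leaf attached to $v$. An assignment $\sigma$ of states to the nodes of a set $S$ is *consistent* if, for $u,v\in S$, $\sigma(u)=v$ implies $\sigma(v)=*$.

**Definition 2.1.** Let $r\ge2$. A *system of level $r$* is a family $\mu=(\mu_S)$, indexed by the sets $S\subseteq V$ with $|S|\le r$, such that

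- $\mu_S$ is a probability distribution on the consistent assignments of $S$;
- for $S'\subseteq S$, the marginal of $\mu_S$ on $S'$ is $\mu_{S'}$.

For a node $u$ and an edge $uv$, put

$$y_u=\mu_{\{u\}}(*),\qquad a_{uv}=\mu_{\{u\}}(v),\qquad x_{uv}=a_{uv}+a_{vu}.$$

We denote by $Q_r(G)$ the set of all vectors $x\in\mathbb R^E$ obtained in this way.

Choosing a center in each star of a star forest gives a consistent assignment of $V$, and its restrictions form a system. Hence $SFP(G)\subseteq Q_r(G)$. The systems of level $r$ form a polytope defined by equations and by the non-negativity of at most $(n^2+1)^r$ variables. So $Q_r(G)$ is a relaxation of size at most $(n^2+1)^r$.

Every system satisfies the facility location constraints

$$y_u+\sum_{v\in\Gamma(u)}a_{uv}=1,\qquad a_{uv}\le y_v. \tag{2.1}$$

**Lemma 2.2.** *Let $uv\in E$, $u'\in\Gamma(u)\setminus\{v\}$ and $v'\in\Gamma(v)\setminus\{u\}$, where $u'=v'$ is allowed. Then*

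$$x_{uv}\le 1,\qquad x_{uv}\le y_u+y_v\le 2-x_{uv}, \tag{2.2}$$

$$a_{uv}\le 1-x_{u'u}, \tag{2.3}$$

$$x_{u'u}+x_{uv}+x_{vv'}\le2. \tag{2.4}$$

*The inequalities (2.2) hold for every edge, whether or not $u'$ and $v'$ exist.*

*Proof.* By (2.1), we have $a_{vu}\le y_u\le1-a_{uv}$ and $a_{uv}\le y_v\le 1-a_{vu}$. This gives (2.2). Next, $x_{u'u}\le y_u+a_{uu'}\le1-a_{uv}$, which is (2.3). Adding (2.3) to $a_{vu}\le1-x_{vv'}$ gives (2.4). □

**Remark 2.3.** The constraints (2.1) do not give the factor $5/4$, even together with the M-tree inequalities and the inequalities of the forest polytope. On a cycle of length four, all of them are satisfied by $y=a=1/3$ and $x=2/3$. With unit weights this point deletes weight $4/3$, whereas a star forest must leave out two edges.

### 2.2. Sampling along a rooted forest

Let $\mu$ be a system of level $r$. Let $T$ be a rooted forest with node set $V$ and height at most $r-1$. It need not be a subgraph of $G$. Let $A(u)$ consist of $u$ and its ancestors. An edge of $G$ is *vertical* if one of its ends is an ancestor of the other.

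We choose the states from the roots downwards. The state $\sigma(u)$ is drawn, with fresh randomness, from $\mu_{A(u)}$ conditioned on the states already chosen on $A(u)\setminus\{u\}$. By induction, the restriction of $\sigma$ to $A(u)$ has distribution $\mu_{A(u)}$.

The whole assignment $\sigma$ need not be consistent. We put an edge $uv$ in a set $F$ when

$$(\sigma(u),\sigma(v))\in\{(v,*),\ (*,u),\ (v,u)\}.$$

A node whose state is not $*$ meets at most one edge of $F$, and no edge of $F$ joins two nodes of state $*$. Thus every edge of $F$ has an end of degree one, and $F$ is a star forest. The third case, in which two nodes choose each other, is needed to reach the constant $5/4$ in our analysis.

**Lemma 2.4.** *Let $e=uv$. If $e$ is vertical, then $\Pr(e\in F)=x_e$. Otherwise,*

$$\Pr(e\in F)\ \ge\ a_{uv}^2+a_{uv}a_{vu}+a_{vu}^2\ =\ x_e-\ell_e,\qquad\text{where }\ \ell_e=x_e(1-x_e)+a_{uv}a_{vu}.$$

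*Proof.* If $e$ is vertical, then $(\sigma(u),\sigma(v))$ has distribution $\mu_{\{u,v\}}$. The first claim follows by consistency.

Suppose that $e$ is not vertical. Let $C=A(u)\cap A(v)$, which may be empty. It contains neither $u$ nor $v$, and $|C\cup\{u,v\}|\le r$. Condition on an assignment $\omega$ of $C$ that has positive probability. The states $\sigma(u)$ and $\sigma(v)$ are then independent. Their distributions are the two marginals of $\mu_{C\cup\{u,v\}}$ conditioned on $\omega$.

Denote the conditional versions of $a$ and $y$ by a superscript $\omega$. Since $\mu_{C\cup\{u,v\}}$ is supported on consistent assignments, we have $y_v^\omega\ge a_{uv}^\omega$ and $y_u^\omega\ge a_{vu}^\omega$. Therefore

$$\Pr(e\in F\mid\omega)=a_{uv}^\omega y_v^\omega+a_{vu}^\omega y_u^\omega+a_{uv}^\omega a_{vu}^\omega\ \ge\ (a_{uv}^\omega)^2+a_{uv}^\omega a_{vu}^\omega+(a_{vu}^\omega)^2 .$$

The function $(a,b)\mapsto a^2+ab+b^2$ is convex, and the means of $a_{uv}^\omega$ and $a_{vu}^\omega$ are $a_{uv}$ and $a_{vu}$. Jensen's inequality completes the proof. □

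## 3. A relaxation with gap 5/4 for every graph

Throughout this section, $\mu$ is a system of level $402$. By Lemma 2.4, an edge loses nothing when it is vertical and loses at most $\ell_e$ otherwise. We first compute how often each edge has to be vertical. We then construct a random forest that meets all these demands.

### 3.1. The demand of an edge

For $e=uv$, put

$$t_e=1-x_e,\qquad s_e=a_{uv}y_u+a_{vu}y_v .$$

Call $e$ *critical* if $|x_e-\frac12|\le10^{-3}$ and $s_e\le10^{-3}$. Let $\eta=10^{-6}/4$. Put $\tau_e=\frac14$ if $e$ is critical, and $\tau_e=\frac14-\eta$ otherwise. This distinction will matter only in Section 4.2.

The *demand* $p_e$ is the least $p\in[0,1]$ such that

$$(1-p)\,\ell_e\le\tau_e\,t_e. \tag{3.1}$$

**Lemma 3.1.** *The following hold for every edge $e$.*

(i) *If $x_e\le1/5$, then $p_e=0$.*

(ii) *If $x_e\le9/10$, then $p_e\le0.99$.*

(iii) $p_e\le x_e+s_e$.

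*Proof.* We drop the index $e=uv$ and write $c=a_{uv}a_{vu}$, so that $\ell=xt+c$. Note that $\tau\ge0.24$.

(i) We have $c\le x^2/4\le0.01$ and $t\ge4/5$. Hence $\ell\le t/5+0.01\le0.24\,t$.

(ii) We have $\ell\le1$ and $\tau t\ge0.024$. Hence $p=0.99$ satisfies (3.1).

(iii) We may assume $x+s<1$, that is, $t>s\ge0$. By (2.1), $c\le s/2$. Put $d=\frac12-x$, so that $xt=\frac14-d^2$. Using $t\le1$, we obtain

$$\frac{(t-s)\,\ell}{t}\le(t-s)\Big(x+\frac{s}{2t}\Big)=xt+sd-\frac{s^2}{2t}\le\frac14-\frac{d^2+(d-s)^2}{2}.$$

The subtracted term is at least $\max\{d^2/2,\ s^2/4\}$. It is therefore non-negative, and it is at least $\eta$ when $e$ is not critical. So $p=x+s$ satisfies (3.1). □

Since $x_e+s_e=a_{uv}(1+y_u)+a_{vu}(1+y_v)$, part (iii) lets us share each demand between the two ends of its edge:

$$p_e=p_{uv}+p_{vu},\qquad 0\le p_{uv}\le a_{uv}(1+y_u),\qquad 0\le p_{vu}\le a_{vu}(1+y_v).$$

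Here $p_{uv}$ is indexed by the arc $(u,v)$. By (2.1),

$$\sum_{v\in\Gamma(u)}p_{uv}\le(1-y_u)(1+y_u)=1-y_u^2. \tag{3.2}$$

So all demands can be met if each node selects at most one incident edge. The slack $y_u^2$ will pay for bounding the height.

### 3.2. A random forest of bounded height

Call a node $u$ *heavy* if $y_u\ge1/10$. Call an edge $e$ *large* if $x_e>9/10$. An arc $(u,v)$ is *cuttable* if $u$ is heavy and $uv$ is not large.

**Lemma 3.2.** *Let $v_0,\dots,v_4$ be a path of $G$ whose four edges have positive demand. Then one of the arcs $(v_j,v_{j+1})$, $0\le j\le3$, is cuttable.*

*Proof.* Suppose that none is. By Lemma 3.1(i), each of the four edges has $x_e>1/5$. By (2.2), $v_i$ is heavy for some $i\in\{0,1\}$. Hence $v_iv_{i+1}$ is large.

Now let $j\le2$ and suppose that $v_jv_{j+1}$ is large. By (2.3), $a_{v_{j+1}v_{j+2}}<1/10$. Consequently,

$$y_{v_{j+1}}\ge a_{v_{j+2}v_{j+1}}>\frac15-\frac1{10}=\frac1{10}.$$

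So $v_{j+1}$ is heavy, and $v_{j+1}v_{j+2}$ must be large.

Applying this for $j=i$ and $j=i+1$ gives three consecutive large edges. This contradicts (2.4). □

**Lemma 3.3.** *There is a distribution on rooted forests with node set $V$ and height at most $401$ under which every edge $e$ is vertical with probability at least $p_e$. It can be listed explicitly in polynomial time from a rational system $\mu$.*

*Proof.* Put $q_{uv}=p_{uv}/0.99$ if $(u,v)$ is cuttable, and $q_{uv}=p_{uv}$ otherwise. We claim that

$$\sum_{v\in\Gamma(u)}q_{uv}\le1\quad(u\in V),\qquad\qquad q_{uv}+q_{vu}\le1\quad(uv\in E).$$

For the first inequality, a node that is the tail of a cuttable arc is heavy, so the right-hand side of (3.2) is at most $0.99$. For any other node, (3.2) applies directly. The second inequality follows from Lemma 3.1(ii) if $uv$ is not large, and from $p_e\le1$ if it is.

These inequalities say that $q$ lies in the matching polytope of the bipartite node–edge incidence graph of $G$. So $q$ is a convex combination of polynomially many matchings, which can be found in polynomial time.

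Draw a matching from this combination. Let $D$ be the digraph containing the arc $(u,v)$ whenever $u$ is matched to the edge $uv$. Then $\Pr((u,v)\in D)=q_{uv}$. Every node has at most one outgoing arc, and $D$ never contains both $(u,v)$ and $(v,u)$. All its edges have positive demand.

Each weak component of $D$ has either a unique sink or a unique directed cycle. Choose as its root $\rho$ the sink, or a node of the cycle. Without the arc leaving $\rho$, if there is one, the component is a tree directed towards $\rho$. Let $\varphi(u)$ be the number of cuttable arcs on the path from $u$ to $\rho$.

Draw $i$ uniformly from $\{0,\dots,99\}$, independently of $D$. For $u\ne\rho$ with outgoing arc $(u,v)$, define the parent of $u$ in $T$ as follows.

- If $(u,v)$ is cuttable and $\varphi(u)\equiv i\pmod{100}$, the parent is $\rho$. We say that the arc is *cut*.
- Otherwise, the parent is $v$.

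Every arc of $D$ that is not cut gives a vertical edge. This includes the arc leaving $\rho$, because $\rho$ is an ancestor of all the other nodes of its component. Given $D$, a cuttable arc is cut with probability at most $0.01$. Hence $(u,v)$ belongs to $D$ and is not cut with probability at least $p_{uv}$. These events for $(u,v)$ and $(v,u)$ are disjoint, so $uv$ is vertical with probability at least $p_{uv}+p_{vu}=p_e$.

It remains to bound the height. The path in $T$ from a node to its root follows a directed path of uncut arcs of $D$, and then takes at most one further step. The tails of the successive cuttable arcs on this directed path have consecutive values of $\varphi$. So there are at most $99$ such arcs. They separate at most $100$ runs of other arcs, and each run has at most three arcs by Lemma 3.2. The path in $T$ therefore has at most $99+300+1=400$ steps, and at most $401$ nodes. □

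### 3.3. The gap of $Q_{402}(G)$

**Theorem 3.4.** *Let $G$ be any graph and let $x\in Q_{402}(G)$. There is a random star forest $F$ such that*

$$\Pr(e\notin F)\le\tfrac54\,(1-x_e)\qquad\text{for all }e\in E .$$

*In particular, $Q_{402}(G)$ has gap at most $5/4$, and the vector with entries $\max\{0,(5x_e-1)/4\}$ belongs to $SFP(G)$.*

*Proof.* Let $\mu$ be a system giving $x$. Draw $T$ as in Lemma 3.3, and then draw $F$ as in Section 2.2. By Lemma 2.4 and (3.1),

$$\Pr(e\notin F)\le t_e+(1-p_e)\,\ell_e\le(1+\tau_e)\,t_e. \tag{3.3}$$

Since $\tau_e\le1/4$, the first statement follows. Multiplying by $w_e$ and summing gives the gap.

Finally, the expected incidence vector of $F$ lies in $SFP(G)$ and dominates the stated vector. Every subset of a star forest is a star forest, so the stated vector lies in $SFP(G)$ too. □

Thus every valid inequality $\alpha^tx\le b$ of $SFP(G)$ with $\alpha\ge0$ holds on $Q_{402}(G)$ in the weakened form $\alpha^tx\le b+(\alpha(E)-b)/5$.

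**Corollary 3.5.** *The SFDP with non-negative rational weights has a deterministic polynomial-time $5/4$-approximation algorithm.*

*Proof.* Solve the linear program over the systems of level $402$. Among the polynomially many forests of Lemma 3.3, choose one that minimizes the expected deleted weight. Then fix the states from the roots downwards by the method of conditional expectations.

The event $uv\in F$ has a conditional probability that can be computed by summing over the states of $A(u)\cup A(v)$. This set has at most $802$ nodes, so all the required expectations are computable in polynomial time. □

## 4. Optimality of the factor 5/4

The constant comes from a simple situation. Consider a node with two neighbors, each of which is a center with probability $1/2$. A fractional solution may claim that exactly one of them is always a center, so that the node loses only one of its two edges. If the two neighbors are in fact independent, it loses $5/4$ edges on average. We show that no small linear program can detect this difference, and that a semidefinite program can.

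### 4.1. A lower bound for all linear relaxations

Let $I$ be a loopless multigraph on $\{1,\dots,k\}$ with multiplicities $m_{ij}$, degrees $d_i$ and $m\ge1$ edges. For $\xi\in\{0,1\}^k$, let

$$\mathrm{cut}_I(\xi)=\sum_{i<j}m_{ij}\,[\xi_i\ne\xi_j].$$

Let $\mathrm{mc}(I)$ be the maximum of this function. It is at least $m/2$.

A *linear relaxation of Max-Cut on $k$ nodes* consists of a polytope $P$, points $\pi_\xi\in P$ for all $\xi$, and affine functions $L_I$ for all $I$, such that $L_I(\pi_\xi)=\mathrm{cut}_I(\xi)$. We use the following result, which builds on the Sherali–Adams lower bound of Charikar *et al.* [6].

**Theorem 4.1** ([13], Corollary 1.3). *For every $\varepsilon>0$ there is $\gamma_0>0$ such that the following holds for infinitely many $k$. Every linear relaxation of Max-Cut on $k$ nodes with fewer than $2^{k^{\gamma_0}}$ facets has an instance $I$ with $\max_PL_I\ge(2-\varepsilon)\,\mathrm{mc}(I)$.*

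Define a graph $G_k$ as follows. For each $i$, take an edge $u_i\bar u_i$. For each pair $i<j$, add a node $z_{ij}$ adjacent to $u_i$ and $u_j$, and a node $\bar z_{ij}$ adjacent to $\bar u_i$ and $\bar u_j$. Such clause nodes also appear in the NP-hardness proof of [10]. The graph $G_k$ has $n=k^2+k$ nodes. It is bipartite, with the nodes $u_i$ and $\bar z_{ij}$ on one side.

Given $I$, define weights $w^I$ on $G_k$. The edge $u_i\bar u_i$ has weight $3d_i$, and each of the four edges at $z_{ij}$ and $\bar z_{ij}$ has weight $m_{ij}$.

**Lemma 4.2.** $\mathrm{del}(G_k,w^I)\ge3m-\mathrm{mc}(I)$.

*Proof.* Let $F$ be a star forest, and let $B=\{i:u_i\bar u_i\notin F\}$. For $i\notin B$, at most one of $u_i$ and $\bar u_i$ meets a second edge of $F$. Put $\xi_i=1$ if $u_i$ does. Put $\xi_i=0$ in all other cases, including $i\in B$.

Consider a pair $i<j$ outside $B$. The node $z_{ij}$ meets at most one edge of $F$, since otherwise $\bar u_i,u_i,z_{ij},u_j$ would be a 3-path. It meets one only if $\xi_i=1$ or $\xi_j=1$. Likewise, $\bar z_{ij}$ meets at most one edge of $F$, and only if $\xi_i=0$ or $\xi_j=0$. So at least $3-[\xi_i\ne\xi_j]$ of their four edges are deleted.

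For $i\in B$, distribute the deleted weight $3d_i$ by giving $3m_{ij}$ to each pair containing $i$. Now every pair accounts for deleted weight at least $m_{ij}(3-[\xi_i\ne\xi_j])$. The total is at least $3m-\mathrm{cut}_I(\xi)$. □

**Theorem 4.3.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for infinitely many $k$, every relaxation of $SFP(G_k)$ with gap at most $5/4-\varepsilon$ has size at least $2^{n^\gamma}$, where $n=k^2+k$.*

*Proof.* We may assume $\varepsilon<1$. Take $\gamma_0$ and $k$ from Theorem 4.1. Let $Q$ be a relaxation of size less than $2^{k^{\gamma_0}}-k^2$, and write it as an affine image of a polytope with that many facets. Intersect this polytope with the preimages of the constraints

$$x_{u_i\bar u_i}=1,\qquad x(\delta(z_{ij}))\le1,\qquad x(\delta(\bar z_{ij}))\le1 .$$

The resulting polytope $P$ has fewer than $2^{k^{\gamma_0}}$ facets. On $P$, define

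$$L_I=\sum_{i<j}m_{ij}\big(x(\delta(z_{ij}))+x(\delta(\bar z_{ij}))-1\big).$$

The added constraints give $L_I\le m$ on $P$.

For each $\xi$, build a star forest as follows. Take all the edges $u_i\bar u_i$, with center $u_i$ if $\xi_i=1$ and center $\bar u_i$ otherwise. Attach each node $z_{ij}$ or $\bar z_{ij}$ to one adjacent center, if it has one. This star forest has a preimage $\pi_\xi\in P$, and $L_I(\pi_\xi)=\mathrm{cut}_I(\xi)$. We have thus obtained a linear relaxation of Max-Cut.

By Theorem 4.1, there is an instance $I$ for which $L=\max_PL_I$ satisfies $(2-\varepsilon)\,\mathrm{mc}(I)\le L\le m$. Together with $\mathrm{mc}(I)\ge m/2$, this gives

$$L\ge\Big(1-\frac\varepsilon2\Big)m,\qquad \mathrm{mc}(I)\le\frac{m}{2-\varepsilon}\le\frac{1+\varepsilon}{2}\,m .$$

A maximizer of $L_I$ projects to a point $x\in Q$ with

$$\sum_ew^I_e(1-x_e)=3m-L\le\frac{4+\varepsilon}{2}\,m .$$

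By Lemma 4.2, $\mathrm{del}(G_k,w^I)\ge(5-\varepsilon)m/2$. Since $(5-\varepsilon)/(4+\varepsilon)>5/4-\varepsilon$, the relaxation $Q$ does not have gap at most $5/4-\varepsilon$.

Finally, for large $k$ we have $2^{k^{\gamma_0}}-k^2\ge2^{n^{\gamma_0/3}}$. So we may take $\gamma=\gamma_0/3$. □

**Remark 4.4.** These results can also be read for the MWSFP. If the maximum of $w^tx$ over $Q_{402}(G)$ is $\theta\,w(E)$, then Theorem 3.4 gives a star forest of weight at least $\frac{5\theta-1}{4}\,w(E)$. For each $\theta\in[4/5,1)$, this guarantee is best possible, up to an arbitrarily small error, among relaxations of polynomial size. To see this, replace the weights $3d_i$ by $\lambda d_i$, where $\lambda\ge3$ and $\theta=(\lambda+1)/(\lambda+2)$. Both proofs above remain valid, and $w(E)=(2\lambda+4)m$.

### 4.2. A semidefinite relaxation with smaller gap

Given a system $\mu$, let $M$ be the $V\times V$ matrix whose entry $M_{uv}$ is the probability, under $\mu_{\{u,v\}}$, that both $u$ and $v$ have state $*$. In particular, $M_{uu}=y_u$.

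Let $Q^+(G)$ be the set of points of $Q_{402}(G)$ given by systems for which $M$ is positive semidefinite. It is convex. It contains $SFP(G)$, because a star forest gives a matrix of the form $XX^t$ with $X\in\{0,1\}^V$. We define its gap as for polytopes.

**Theorem 4.5.** *For every graph $G$, the set $Q^+(G)$ has gap at most $5/4-10^{-11}$.*

*Proof.* Fix a system of level $402$ with $M$ positive semidefinite. By (3.3), the rounding of Section 3 already beats $5/4$ on every edge that is not critical. We construct a second random star forest $F'$ that does better on the critical edges, using the hyperplane rounding of Goemans and Williamson [11].

*Clients and servers.* Write each critical edge as $e=uv$ with $a_{uv}\ge a_{vu}$. Call $u$ a *client* and $v$ a *server* of $u$. Since $a_{uv}\ge x_e/2\ge0.2495$ and $a_{uv}y_u\le s_e\le10^{-3}$, we have

$$a_{vu}\le y_u<0.005,\qquad y_v\ge a_{uv}\ge0.494. \tag{4.1}$$

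Hence no node is both a client and a server, and a client has at most two servers.

Let $H=\{e:x_e>0.99\}$. By (2.4), $H$ is a star forest. By (2.3) and (4.1), no client meets $H$. Moreover, no server is a leaf of a star of $H$ with two or more edges. Otherwise its critical edge and two edges of that star would violate (2.4).

Call a server $v$ *paired* if it lies in a one-edge component $vv'$ of $H$ whose other end $v'$ is also a server. Every unpaired server can be taken as the center of its component of $(V,H)$, and we do so.

*Construction of $F'$.* Choose vectors $f_v$ with $\langle f_u,f_v\rangle=M_{uv}$. For a paired server $v$, put $h_v=f_v-f_{v'}$, so that $h_{v'}=-h_v$. The number $\|h_v\|^2$ is the probability, under $\mu_{\{v,v'\}}$, that exactly one of $v,v'$ has state $*$. It therefore lies between $x_{vv'}>0.99$ and $1$.

Draw a standard Gaussian vector $g$. Make $v$ the center of $vv'$ if $\langle h_v,g\rangle>0$. Each paired server is then a center with probability $1/2$.

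The forest $F'$ consists of $H$ and at most one edge for each client $u$, chosen as follows.

- If $u$ has one server, attach $u$ to it when it is a center.
- If $u$ has two unpaired servers, attach $u$ to one of them uniformly at random.
- Otherwise, $u$ has two servers $v_1,v_2$, and we name them so that $v_1$ is paired. Attach $u$ to $v_1$ if $v_1$ is a center. Failing that, attach $u$ to $v_2$ if $v_2$ is a center.

Clients are attached only to centers, so $F'$ is a star forest.

*Analysis of $F'$.* Every critical edge is in $F'$ with probability at least $1/2$, except possibly an edge $uv_2$ for which both $v_1$ and $v_2$ are paired. Such an edge is in $F'$ with probability $\psi/(2\pi)$, where $\psi$ is the angle between $h_{v_1}$ and $h_{v_2}$.

To bound $\psi$, work under the distribution of $\mu$ on $\{u,v_1,v_1',v_2,v_2'\}$, and write $X_v=[\sigma(v)=*]$. By consistency and (4.1),

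$$\Pr(X_{v_1}+X_{v_2}\ge1)\ge a_{uv_1}+a_{uv_2}\ge0.988 .$$

By (2.2) and (4.1), $y_{v_j}\le1.01-y_{v_j'}\le0.516$ for $j=1,2$. It follows that

$$\Pr(X_{v_1}\ne X_{v_2})=2\Pr(X_{v_1}+X_{v_2}\ge1)-y_{v_1}-y_{v_2}\ge0.944 .$$

Also, $\Pr(X_{v_j}=X_{v_j'})\le0.01$ for $j=1,2$. Hence the product $(X_{v_1}-X_{v_1'})(X_{v_2}-X_{v_2'})$ equals $-1$ with probability at least $0.924$, and it never exceeds $1$. Its expectation is $\langle h_{v_1},h_{v_2}\rangle$, which is therefore at most $-0.848$. Both vectors have norm at most $1$, so

$$\cos\psi\le-0.848<\cos(4\pi/5).$$

Thus every critical edge is in $F'$ with probability at least $0.4$. Since $t_e\ge0.499$ for such an edge,

$$\Pr(e\notin F')\le1.21\,t_e\qquad\text{for critical }e .$$

For every edge, we also have $\Pr(e\notin F')\le100\,t_e$. Indeed, $H\subseteq F'$, and $t_e\ge0.01$ outside $H$.

*Combination.* Output $F'$ with probability $10^{-9}$, and otherwise output the forest $F$ of Theorem 3.4. By (3.3), an edge that is not critical is deleted with probability at most $(5/4-\eta+10^{-7})\,t_e$. A critical edge is deleted with probability at most $(5/4-0.04\cdot10^{-9})\,t_e$. Both factors are at most $5/4-10^{-11}$. □

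## 5. Conclusions

For minimum weight edge deletion on general graphs, linear relaxations of $SFP(G)$ of polynomial size achieve the factor $5/4$ and no smaller constant. The upper bound follows the suggestion of [1] to work through forests. The forest is drawn from a fractional solution, and the edges outside it are recovered through conditional independence. Semidefinite relaxations of polynomial size are strictly stronger.

Three questions remain open. The first is the least level $r$ for which $Q_r(G)$ has gap $5/4$ on all graphs. The second is the best factor attainable by semidefinite relaxations. The third is the corresponding linear programming threshold for the multiplicative ratio of the MWSFP.
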